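# AFTER LABELS: THE MINIMAX COST OF AN AUDIT AND THE EXACT VALUE OF ADAPTIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many labels are needed to compare $M$ frozen models with a reference when the auditor may react to each label? The known exact solutions for heterogeneous pools assume nonadaptive sampling, unbiased estimation and an expected budget, and cover either binary zero–one losses or a single target. We remove all of these restrictions. For arbitrary bounded losses we define a number $B^*$ from the smallest balls enclosing each item's possible loss differences. To reach a prescribed worst-case mean squared error, every unbiased audit needs $B^*$ labels, and every audit needs $B^*-\sqrt{8MB^*}$. An explicit unbiased audit succeeds under a hard cap of $(1+o(1))B^*$ labels, uniformly over pools and losses as $B^*/M\to\infty$. We then determine how much adaptivity can save among unbiased audits. With two labels per item it saves nothing. With $q$-class zero–one loss the supremum of the saving factor is exactly $4q^2/(q+2)^2$. With general losses it is an explicit constant $G_M$, where $G_2=\pi^2/8$ and $G_M\sim(\log M)/\pi$.

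## 1 INTRODUCTION

An audit estimates how several candidate models differ in risk from a reference model on a fixed pool. Predictions are free and labels are costly. The manuscript *Before Labels* (Anonymous, n.d.) solves this problem for binary zero–one loss. Its Theorem 1 shows that independent sampling with optimized probabilities is minimax among nonadaptive, unbiased audits with an expected budget. It leaves open adaptive acquisition, biased estimation and hard caps, and observes that its covariance identity fails for multiclass losses.

Beyond two labels, the optimal cost itself changes. A nonadaptive design must protect every comparison against its own worst labeling. These labelings may conflict, since a label that makes one comparison hard can make another easy. The pool has only one labeling, so an adaptive auditor can detect which comparisons are accumulating variance and spend labels on them. This requires no model for the labels.

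Our first contribution is the minimax label cost over all audits, with its exact leading constant and finite-sample remainders (Theorem 1). The lower bound allows bias, adaptivity and a random sample size. The upper bound is attained by an audit that is exactly unbiased and never exceeds its cap. The remainders do not depend on the pool size, the number of classes or the scale of the losses.

Our second contribution is the exact worst-case price of fixing the design in advance (Theorem 2). For unbiased audits with two labels per item, the design of *Before Labels* remains exactly optimal against adaptive competitors. With three classes, the best nonadaptive design can already need up to 44% more labels than an adaptive one. For general losses the ratio is unbounded in $M$.

Section 2 reviews earlier work, Section 3 states the results, and Section 4 solves two examples. Appendix A contains the proofs.

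## 2 RELATED WORK

**Minimax sampling.** The closest results are Theorem 1 of *Before Labels* and Aronow & Lopatto (2026). The latter extend Gabler (1990): for one total with outcomes in known intervals, independent sampling with a midpoint-centred Horvitz–Thompson estimator is minimax among nonadaptive unbiased strategies. Both proofs use a product prior, in the tradition of Godambe & Joshi (1965). Our nonadaptive unbiased benchmark follows from their bounds coordinate by coordinate, and we do not claim it as new. For biased estimators, Hodges & Lehmann (1950; 1982) solve symmetric scalar problems, and Stenger (1989) gives asymptotically minimax survey strategies.

**Adaptive and fixed-size evaluation.** Sequential inverse-probability estimators are standard in active testing and inference (Kossen et al., 2021; Zrnic & Candès, 2024). Skalnes & Oberst (2026) obtain fixed sample sizes through conditional Poisson sampling and compare asymptotic variances. Aznag et al. (2026) study adaptive estimation of several group means from stochastic samples. Tao (2026) shows that outcome feedback has no minimax value in a symmetric problem with one Bernoulli mean. Here the labels are arbitrary fixed values, and one label enters many targets.

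**Borrowed tools.** Our lower bound adapts the sequential information inequality (Wolfowitz, 1947) and the van Trees argument (Gill & Levit, 1995). Orthogonality of adaptively revealed coordinates also appears in O'Donnell & Servedio (2007). Our audit follows the principle of approachability (Blackwell, 1956), learning dual weights in random order as in Agrawal & Devanur (2015). The restart at the halfway point and the use of a maximal inequality for sampling without replacement follow Gupta & Molinaro (2016). The weights come from a standard logarithmic barrier. Writing the Euclidean norm as an expected maximum of weighted Fréchet variables is classical in extreme value theory (Falk, 2019).

## 3 METHOD: ENCLOSING BALLS AND ADAPTIVE WEIGHTS

### 3.1 THE SEQUENTIAL FINITE-POOL EXPERIMENT

Item $i\le N$ has an unknown label $y_i$ in a known space $\mathcal Y_i$, which is finite or, more generally, compact metric. A known continuous map $D_i:\mathcal Y_i\to\mathbb R^M$ gives its contrasts, and the target is
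$$\Delta(y)=\sum_{i=1}^N D_i(y_i).$$
For model comparison, $D_{ji}(y)$ is the loss of candidate $j$ minus the loss of the reference, divided by $N$. We call the collection $(D_i)$ a *pool* and assume that some $D_i$ is nonconstant.

An *audit* queries labels one at a time, stops, and outputs $T\in\mathbb R^M$. Each decision is a measurable function of a random seed and the labels already seen. Let $n$ be the number of labels queried. The *cost* of the audit is $\sup_y\mathbb E_y n$. The audit is

- *$v$-accurate* if $\mathbb E_y(T_j-\Delta_j(y))^2\le v$ for all $y$ and $j$;
- *unbiased* if $\mathbb E_yT=\Delta(y)$ for all $y$;
- *nonadaptive* if the queried set depends only on the seed.

For $v>0$, let $L_{\rm all}(v)$ be the infimum cost of a $v$-accurate audit, and $L_{\rm unb}(v)$ the infimum over unbiased ones. Let $L_{\rm cap}(v)$ be the least $K$ for which some unbiased $v$-accurate audit always has $n\le K$. Thus $L_{\rm all}\le L_{\rm unb}\le L_{\rm cap}$. A superscript $0$ restricts to nonadaptive audits.

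For $\lambda\in\mathbb R_+^M$, write $|\lambda|=\sum_j\lambda_j$ and define the *weighted radius* of item $i$ by
$$\rho_i(\lambda)^2=\min_{c\in\mathbb R^M}\ \max_{y\in\mathcal Y_i}\ \sum_j\lambda_j\,(D_{ji}(y)-c_j)^2. \tag{1}$$
Let $c_i(\lambda)$ be a minimizing centre. It is unique when every $\lambda_j$ is positive. Put $\varphi(x)=2x-x^2$ for $0\le x\le1$ and $\varphi(x)=1$ for $x\ge1$, so that
$$\varphi(x)=\inf_{0<p\le1}\{p+x^2(1/p-1)\}. \tag{2}$$
Finally, define
$$F(\lambda)=\sum_i\varphi(\rho_i(\lambda)),\qquad B^*(v)=\max_{\lambda\in\mathbb R_+^M}\{F(\lambda)-v|\lambda|\}. \tag{3}$$
Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

### 3.2 THE MINIMAX COST OVER ALL AUDITS

**Theorem 1 (Minimax label cost).** *There is an absolute constant $C$ such that the following holds for every pool and every $v>0$. With $B^*=B^*(v)$ and $b=B^*+M$,*

1. $L_{\rm unb}(v)\ge B^*$;
2. $L_{\rm all}(v)\ge B^*-\sqrt{8MB^*}$;
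3. $L_{\rm cap}(v)\le B^*+C\sqrt{Mb\log(eb/M)}$.

*In particular, all three costs equal $(1+o(1))B^*$ as $B^*/M\to\infty$, uniformly over pools, $M$ and $v$.*

Section 4 shows that the condition $B^*/M\to\infty$ cannot be dropped, and that $\sqrt8$ in part 2 cannot be replaced by a constant below $2$.

For the lower bounds, we draw each label from a prior supported on the boundary of its smallest enclosing ball. Item $i$ then adds at least $\varphi(\rho_i(\lambda))$ to the sum of cost and weighted risk, whether or not it is queried. To allow bias, we tilt all the priors by one Gaussian parameter in $\mathbb R^M$. Appendix A.2 gives the details.

**The audit.** Rescale so that $v=1$, and make $N$ even by adding a zero item if necessary. Fix $0<\varepsilon\le1/20$. Shuffle the items uniformly and split the list into two halves. Process each half separately, starting from slacks $s_{0j}=\varepsilon$. At step $t=1,\dots,N/2$ of a half, with current item $i$:

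1. Set $s_{tj}^+=s_{t-1,j}+(1-3\varepsilon)/N$ and $\lambda_{tj}=1/(\varepsilon s_{tj}^+)$.
2. Set $p_t=\min\{1,\rho_i(\lambda_t)\}$ and $c_t=c_i(\lambda_t)$. Query the item with probability $p_t$, and let $R_t$ indicate a query.
3. Add $c_t+R_t(D_i(y_i)-c_t)/p_t$ to the estimate.
4. Set $s_{tj}=s_{tj}^+-g_{tj}$, where $g_{tj}=R_t(1-p_t)(D_{ji}(y_i)-c_{tj})^2/p_t^2$.

If $p_t=0$, the item is constant and both ratios are read as zero. The slack $s_{tj}$ is the unspent variance allowance of comparison $j$. As it falls, the weight $\lambda_{tj}$ rises, which changes both the sampling probabilities and the centres. Appendix A.3 bounds the variance and the label count. Appendix A.4 adds a rarely used stopping rule that enforces the cap without introducing bias.

### 3.3 THE EXACT VALUE OF ADAPTIVITY

Let $r_{ji}$ be half the range of $D_{ji}$, and put $\rho_i^0(\lambda)^2=\sum_j\lambda_jr_{ji}^2$. Define $F^0$ and $B^0(v)$ by (3), with $\rho_i^0$ in place of $\rho_i$.

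**Proposition 1 (Nonadaptive benchmark).** *With sums over the nonconstant items,*
$$L^0_{\rm unb}(v)=B^0(v)=\min\Big\{\sum_ip_i:\ 0<p_i\le1,\ \max_j\sum_ir_{ji}^2(1/p_i-1)\le v\Big\}. \tag{4}$$
*Moreover, $L^0_{\rm all}\ge B^0-\sqrt{8MB^0}$. If every item has at most two labels, or if $M=1$, then $L_{\rm unb}=B^*=B^0$.*

For binary zero–one loss, (4) is the program of *Before Labels* with budget and variance exchanged. The last assertion therefore extends its minimax identity, with the same value, to all adaptive unbiased audits. It extends Theorem 3 of Aronow & Lopatto (2026) in the same way. In both settings, Theorem 1 also bounds the gain from bias and the price of a hard cap.

In general $B^*$ can be smaller than $B^0$. For independent standard exponential variables $X_1,\dots,X_M$, define
$$G_M=\frac1\pi\left(\mathbb E\sqrt{\frac1M\sum_{j=1}^M\frac1{X_j}}\right)^{2}. \tag{5}$$

**Theorem 2 (Sharp adaptivity gaps).**

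1. *Over all pools with $M$ comparisons and all $v>0$,*
$$\sup\frac{L^0_{\rm unb}(v)}{L_{\rm unb}(v)}=G_M.$$
*Here $G_1=1$, $G_2=\pi^2/8$, and $G_M\sim(\log M)/\pi$ as $M\to\infty$.*
2. *For $q\ge2$, over all pools arising from $q$-class zero–one loss, all $M$ and all $v>0$,*
$$\sup\frac{L^0_{\rm unb}(v)}{L_{\rm unb}(v)}=\frac{4q^2}{(q+2)^2}.$$

*Both suprema are unchanged if the ratio is replaced by $L^0_{\rm all}(v)/L_{\rm cap}(v)$.*

The last sentence says that the gap persists when the nonadaptive audit may be biased and the adaptive audit must be unbiased and capped.

The radius $\rho_i(\lambda)$ lies between the maximum norm and the Euclidean norm of $(\sqrt{\lambda_j}\,r_{ji})_j$. One random vector converts the first norm into the second on average. Used as a random reweighting of $\lambda$, it proves the upper bound in part 1. Used as a distribution of items, it proves the matching lower bound. Appendices A.6 and A.7 prove the two parts.

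## 4 RESULTS ON EXACTLY SOLVABLE POOLS

**Replicated pools.** Take a finitely supported law on contrast maps $D$, with rational probabilities. Form a pool of $N$ items in exactly these proportions, with contrasts $D/N$. Write $\rho_D$ and $\rho_D^0$ for the radii of $D$, and set
$$A=\max_{|\lambda|=1}\mathbb E\rho_D(\lambda),\qquad A^0=\max_{|\lambda|=1}\mathbb E\rho^0_D(\lambda).$$
As $N$ grows, $N\varphi(x/N)$ increases to $2x$. Exchanging two suprema and maximizing over $|\lambda|$ gives
$$B^*(v)\uparrow A^2/v,\qquad B^0(v)\uparrow (A^0)^2/v. \tag{6}$$
Let $N\to\infty$ and then $v\to0$. By Theorem 1 and Proposition 1, both ratios in Theorem 2 approach $(A^0/A)^2$.

**Two comparisons already separate the designs.** Let $e_1,e_2$ be the coordinate vectors of $\mathbb R^2$. Use three equally frequent item types, with contrast sets $\{\pm e_1\}$, $\{\pm e_2\}$ and $\{\pm e_1,\pm e_2\}$. The third type has radius $\max_j\sqrt{\lambda_j}$. Hence $A=\sqrt5/3$ and $A^0=(1+\sqrt2)/3$, and the limiting ratio is $(3+2\sqrt2)/5\approx1.17$. A label of the third type moves only one comparison, but a fixed design must budget for either.

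**Shrinkage saves order $\sqrt{MB^*}$ labels.** Take binary zero–one loss and $M$ equal blocks, with candidate $j$ disagreeing with the reference exactly on block $j$. Draw $k$ items with replacement from each block. Estimate the block's mean sign $m$ by the sampled sum divided by $k+\sqrt k$, as in Hodges & Lehmann (1950). The mean squared error is
$$\frac{k(1-m^2)+km^2}{(k+\sqrt k)^2}=\frac1{(\sqrt k+1)^2}.$$
This audit is $v$-accurate for $v=M^{-2}(\sqrt k+1)^{-2}$. Since $A=M^{-1/2}$, (6) gives $B^*\to M(\sqrt k+1)^2$. The cost is at most $Mk$, which in the limit equals $B^*-2\sqrt{MB^*}+M$. Fixed $k$ and large $k$ give the two sharpness claims after Theorem 1.

## 5 DISCUSSION

The restrictions in the earlier theorems have different prices. Once there are many labels per comparison, unbiasedness and a hard cap affect only lower-order terms. Nonadaptivity can affect the leading term.

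The reason is an exchange of a maximum and a sum. By Appendix A.1,
$$\rho_i(\lambda)^2=\max_\mu\sum_j\lambda_j\operatorname{Var}_\mu D_{ji},\qquad \rho_i^0(\lambda)^2=\sum_j\lambda_j\max_\mu\operatorname{Var}_\mu D_{ji},$$
where $\mu$ ranges over distributions of the label. An adaptive audit faces one least favourable distribution per item. A nonadaptive audit faces a separate one for each comparison. With two labels, the fair coin is least favourable for all comparisons at once, so the two coincide.

## 6 LIMITATIONS

We do not know whether the remainder in Theorem 1(3) is optimal. The constant $C$ from our proof is large, and we report no experiments. When $B^*$ is of order $M$ or less, Theorem 1 does not determine the leading term.

The maximization in (3) need not be concave, and we give no efficient algorithm for it. The audit needs only an upper bound on $B^*$, which then replaces $B^*$ in its guarantee. It is fully sequential and solves one enclosing-ball problem per step. All results concern coordinatewise mean squared error on a fixed pool.

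## 7 CONCLUSION

Weighted enclosing-ball radii determine the first-order minimax cost of auditing several models under any bounded loss. An unbiased audit attains this cost under a hard cap. With two labels per item, independent sampling is exactly optimal among unbiased audits. Otherwise adaptivity can reduce the cost, by a factor of up to $4q^2/(q+2)^2$ for $q$-class zero–one loss and up to $G_M$ in general.

## AI USE DISCLOSURE

This paper was written by an AI system. Its proofs have not been independently refereed.

## REFERENCES

S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. *SODA*, 2015.

Anonymous. Before Labels: Minimax Audits and Exact Inference for Binary Classifier Comparisons. Research manuscript, n.d.

P. M. Aronow and P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.

A. Aznag, R. Cummings, and A. N. Elmachtoub. A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690, 2026.

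D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6:1–8, 1956.

M. Falk. *Multivariate Extreme Value Theory and D-Norms*. Springer, 2019.

S. Gabler. *Minimax Solutions in Sampling from Finite Populations*. Springer, 1990.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

V. P. Godambe and V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations. I. *Ann. Math. Statist.*, 36:1707–1722, 1965.

A. Gupta and M. Molinaro. How the experts algorithm can help solve LPs online. *Math. Oper. Res.*, 41, 2016. arXiv:1407.5298.

J. L. Hodges and E. L. Lehmann. Some problems in minimax point estimation. *Ann. Math. Statist.*, 21:182–197, 1950.

J. L. Hodges and E. L. Lehmann. Minimax estimation in simple random sampling. In *Statistics and Probability: Essays in Honor of C. R. Rao*, pp. 325–327, 1982.

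J. Kossen, S. Farquhar, Y. Gal, and T. Rainforth. Active testing: sample-efficient model evaluation. *ICML*, 2021.

R. O'Donnell and R. A. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 37:827–844, 2007.

E. Skalnes and M. Oberst. Fixed-size active statistical inference. arXiv:2610.27389, 2026.

H. Stenger. Asymptotic analysis of minimax strategies in survey sampling. *Ann. Statist.*, 17:1301–1314, 1989.

S. Tao. The minimax value of outcome feedback in budget-constrained adaptive sampling. arXiv:2611.28252, 2026.

J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.*, 18:215–230, 1947.

T. Zrnic and E. J. Candès. Active statistical inference. *ICML*, 2024.

## A COMPLETE PROOFS

Dividing every $D_i$ by $\sqrt v$ reduces each inequality to the case $v=1$. We assume $v=1$ except when invoking (6). Products and powers of vectors are coordinatewise.

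### A.1 Radii and scaling

We use a standard fact: the centre of the smallest Euclidean ball containing a compact set lies in the convex hull of the points of the set on the ball's boundary. Apply it to $\sqrt\lambda\,D_i(\mathcal Y_i)$. It gives a finitely supported law $\mu_i$ on $\mathcal Y_i$ such that
$$\big\|\sqrt\lambda\,(D_i-\mathbb E_{\mu_i}D_i)\big\|=\rho_i(\lambda)\qquad\mu_i\text{-almost surely}. \tag{7}$$
For any law $\mu$, the sum $\sum_j\lambda_j\operatorname{Var}_\mu D_{ji}$ is at most the mean weighted squared distance to $c_i(\lambda)$, and hence at most $\rho_i(\lambda)^2$. Together with (7), this shows
$$\rho_i(\lambda)^2=\max_\mu\sum_j\lambda_j\operatorname{Var}_\mu D_{ji}. \tag{8}$$
Therefore $\rho_i$ is continuous, coordinatewise nondecreasing and subadditive, and $\rho_i(t^2\lambda)=t\rho_i(\lambda)$ for $t\ge0$. Since $\max_\mu\operatorname{Var}_\mu D_{ji}=r_{ji}^2$,
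$$\max_j\sqrt{\lambda_j}\,r_{ji}\le\rho_i(\lambda)\le\rho_i^0(\lambda). \tag{9}$$

The function $F$ is continuous and bounded, so the maximum in (3) is attained. It is positive, because $F$ grows like a square root along some ray from $0$. As $\varphi$ is concave with $\varphi(0)=0$, for $0<\kappa\le1$ we have
$$F(\lambda)\le F(\kappa^2\lambda)/\kappa\le B^*/\kappa+\kappa|\lambda|. \tag{10}$$
At a maximizer $\lambda^*$ the left side is $B^*+|\lambda^*|$. Thus $|\lambda^*|\le B^*/\kappa$ for every $\kappa<1$, and
$$F(\lambda^*)\le2B^*. \tag{11}$$

### A.2 Lower bounds for every audit: Theorem 1(1) and (2)

Fix a $1$-accurate audit of cost $B$. Take $\lambda=\lambda^*$, write $\rho_i=\rho_i(\lambda)$, and choose $\mu_i$ as in (7).

**A family of priors.** Let $\xi_i=\sqrt\lambda\,(D_i-\mathbb E_{\mu_i}D_i)/\rho_i$, with $\xi_i=0$ if $\rho_i=0$. Put $z_i=(1-\rho_i)_+$. For $\theta\in\mathbb R^M$, draw the labels independently from
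$$\mu_{i,\theta}(y)=\exp\{z_i\langle\theta,\xi_i(y)\rangle-\psi_i(\theta)\}\,\mu_i(y),$$
where $\psi_i(\theta)$ is the normalizing constant. Define
$$m_i=\mathbb E_\theta\xi_i,\qquad\eta_i=\xi_i-m_i,\qquad w_i=\mathbb E_\theta\|\eta_i\|^2.$$
When $\rho_i>0$, $\xi_i$ is a unit vector and $w_i=1-\|m_i\|^2$.

Let $R_i$ indicate that item $i$ is queried, and put $u_i=\mathbb P_\theta(R_i=1)$. Let $e=\sqrt\lambda\,(T-\Delta)$ and $\beta(\theta)=\mathbb E_\theta e$. Accuracy gives $\mathbb E_\theta\|e\|^2\le|\lambda|$.

The function $\beta$ is a mixture of the finitely many vectors $\mathbb E[e\mid y]$, and the score of the prior is $\sum_iz_i\eta_i$. Hence $\beta$ is smooth and bounded, has bounded first derivatives, and satisfies
$$\operatorname{div}\beta=\sum_iz_i\,\mathbb E_\theta\langle e,\eta_i\rangle. \tag{12}$$

**Unqueried items.** Fix the seed and all labels except $y_i$. The audit behaves identically until it queries $i$, so $R_i$ does not depend on $y_i$. If $R_i=0$, neither does $T$. On that event $e$ depends on $y_i$ only through the term $-\rho_i\xi_i$. Therefore
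$$\mathbb E_\theta\langle e,(1-R_i)\eta_i\rangle=-\rho_i(1-u_i)w_i. \tag{13}$$

**A test vector.** Let
$$Q=\sum_i\big(z_iR_i-\rho_i(1-R_i)\big)\eta_i=\sum_iz_i\eta_i-\sum_i(z_i+\rho_i)(1-R_i)\eta_i.$$
Reveal the seed, then the queried labels in the order of querying, then the remaining labels in index order. Before each label is revealed, its index $i$ and the value $R_i$ are known, and its conditional law is $\mu_{i,\theta}$. In this order the summands of $Q$ are martingale differences. Thus $\mathbb E_\theta Q=0$ and
$$\mathbb E_\theta\|Q\|^2=\sum_i\big(z_i^2u_i+\rho_i^2(1-u_i)\big)w_i.$$
By (12) and (13),
$$\mathbb E_\theta\langle e,Q\rangle=\operatorname{div}\beta+\sum_i(z_i+\rho_i)\rho_i(1-u_i)w_i.$$
Expand $\mathbb E_\theta\|e-\beta-Q\|^2\ge0$ and add $\mathbb E_\theta n=\sum_iu_i$. This yields
$$\mathbb E_\theta n+\mathbb E_\theta\|e\|^2\ge\|\beta\|^2+2\operatorname{div}\beta+\sum_i\Big[u_i(1-z_i^2w_i)+(1-u_i)(2z_i\rho_i+\rho_i^2)w_i\Big].$$
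Now $1-z_i^2=\varphi(\rho_i)$, $\ 2z_i\rho_i+\rho_i^2\ge\varphi(\rho_i)$, and $0\le w_i\le1$. Each bracket is therefore at least $w_i\varphi(\rho_i)$, whatever the value of $u_i$. For every $\theta$,
$$B+|\lambda|\ge\|\beta(\theta)\|^2+2\operatorname{div}\beta(\theta)+\sum_i\big(1-\|m_i(\theta)\|^2\big)\varphi(\rho_i). \tag{14}$$

If the audit is unbiased, then $\beta\equiv0$. Since $m_i(0)=0$, taking $\theta=0$ gives $B\ge F(\lambda)-|\lambda|=B^*$. This proves part 1.

**Biased audits.** Average (14) over $\theta\sim\mathcal N(0,\tau^2I_M)$. Gaussian integration by parts and completion of the square give
$$\mathbb E\big[\|\beta\|^2+2\operatorname{div}\beta\big]=\mathbb E\big[\|\beta\|^2+2\langle\beta,\theta\rangle/\tau^2\big]\ge-\mathbb E\|\theta\|^2/\tau^4=-M/\tau^2.$$
Because $\|\xi_i\|\le1$ and $\mathbb E_{\mu_i}\xi_i=0$, Pinsker's inequality gives
$$\|m_i(\theta)\|^2\le\Big(\sum_y|\mu_{i,\theta}(y)-\mu_i(y)|\Big)^2\le2\,\mathrm{KL}(\mu_i\,\|\,\mu_{i,\theta})=2\psi_i(\theta).$$
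By Jensen's inequality, $\mathbb E\psi_i(\theta)\le\log\mathbb E\,\mathbb E_{\mu_i}e^{z_i\langle\theta,\xi_i\rangle}\le\tau^2/2$. With (11), we obtain
$$B\ge B^*-2\tau^2B^*-M/\tau^2.$$
The choice $\tau^2=\sqrt{M/(2B^*)}$ proves part 2. ∎

### A.3 Variance and label count of the uncapped audit

Fix the labeling and $0<\delta<1$, and put
$$J=\frac{M\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon},\qquad K=(1+27\varepsilon)B^*+10J.$$
Note that $J\ge M$.

**Lemma 1.** *The audit of Section 3.2 is well defined and unbiased. On every run, all $\lambda_{tj}\ge1$, and the sum of $g_{tj}$ over both halves is at most $1-\varepsilon$ for each $j$. The variance of $T_j$ is the expectation of this sum. Finally, $\mathbb P(n>K)\le4\delta$.*

*Proof.* **Step 1: variance.** If $p_t<1$, then $p_t=\rho_i(\lambda_t)$. If $p_t=1$, then $g_t=0$. In both cases (1) gives
$$\langle\lambda_t,g_t\rangle\le R_t(1-p_t)\le1. \tag{15}$$
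Hence $g_{tj}\le\varepsilon s^+_{tj}$, and the slacks stay positive by induction. Each half receives total slack $\varepsilon+(1-3\varepsilon)/2=(1-\varepsilon)/2$ per coordinate. This bounds both $s^+_{tj}$ and $\sum_tg_{tj}$ within the half. In particular $\lambda_{tj}\ge1$.

Given the permutation, the error increments $(R_t/p_t-1)(D_i(y_i)-c_t)$ are martingale differences across all $N$ steps. The conditional variance of coordinate $j$ equals the conditional mean of $g_{tj}$. This proves every claim but the last.

In the remaining steps we consider one half alone. Its items are a uniform ordered sample of size $N/2$ from the whole pool. Let $\mathcal F_t$ be generated by the first $t$ items and query indicators *of this half only*. Because the slacks restart, $\lambda_t$ is $\mathcal F_{t-1}$-measurable. Put $\Lambda=N^{-1}\sum_t|\lambda_t|$.

**Step 2: the barrier.** We use $\log(x/x')\ge(x-x')/x$ for $x,x'>0$, and $\log(1-x)\ge-x/(1-\varepsilon)$ for $0\le x\le\varepsilon$. They give
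$$\log\frac{s^+_{tj}}{s_{t-1,j}}\ge\frac{\varepsilon(1-3\varepsilon)\lambda_{tj}}N,\qquad\log\frac{s_{tj}}{s^+_{tj}}\ge-\frac{\varepsilon\lambda_{tj}g_{tj}}{1-\varepsilon}.$$
Summed over $t$ and $j$, the left sides telescope to at most $M\log(1/\varepsilon)$. Since $(1-\varepsilon)(1-3\varepsilon)\ge1-4\varepsilon$,
$$\sum_t\langle\lambda_t,g_t\rangle\ge(1-4\varepsilon)\Lambda-J. \tag{16}$$

**Step 3: the remaining items are representative.** For $1\le t\le N/2+1$, let $S_t$ be the whole pool minus the first $t-1$ items of this half. Define
$$F_t(\lambda)=\frac N{|S_t|}\sum_{i\in S_t}\varphi(\rho_i(\lambda)).$$
For fixed $\lambda$ this is a martingale in $t$, so $\exp(\varepsilon F_t(\lambda)/2)$ is a submartingale. The last set $S_{N/2+1}$ is a uniform subset of size $N/2$. Maclaurin's inequality for elementary symmetric means gives
$$\mathbb Ee^{\varepsilon F_{N/2+1}(\lambda)/2}\le\Big(\frac1N\sum_ie^{\varepsilon\varphi(\rho_i(\lambda))}\Big)^{N/2}\le e^{\varepsilon(1+\varepsilon)F(\lambda)/2},$$
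where the last step uses $e^{\varepsilon x}\le1+\varepsilon(1+\varepsilon)x$ on $[0,1]$.

Give each $k\in\{1,2,\dots\}^M$ the weight $\omega_k=(e^{\varepsilon^2}-1)^Me^{-\varepsilon^2|k|}$. These weights sum to one, and $\log(1/\omega_k)\le2M\log(1/\varepsilon)+\varepsilon^2|k|$. Apply Doob's maximal inequality at each $k$ with failure probability $\delta\omega_k$. With probability at least $1-\delta$,
$$F_t(k)\le(1+\varepsilon)F(k)+2\varepsilon|k|+4J\qquad\text{for all $t$ and $k$}.$$

On this event take $k=\lceil\lambda_t\rceil$, so that $F_t(\lambda_t)\le F_t(k)$ and $|k|\le|\lambda_t|+M$. Apply (10) with $\kappa=1-10\varepsilon$. Since $(1+\varepsilon)\kappa+2\varepsilon\le1-7\varepsilon$ and $M\le J$,
$$F_t(\lambda_t)\le(1+\varepsilon)B^*/\kappa+(1-7\varepsilon)|\lambda_t|+5J. \tag{17}$$

**Step 4: counting labels.** Let $Y_t=R_t+\langle\lambda_t,g_t\rangle$. By (15), $0\le Y_t\le R_t(2-p_t)$. Given $\mathcal F_{t-1}$, the current item $i$ is uniform on $S_t$, and $p_t(2-p_t)=\varphi(\rho_i(\lambda_t))$. Thus
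$$\mathbb E[Y_t\mid\mathcal F_{t-1}]\le F_t(\lambda_t)/N.$$
On $[0,2]$ we have $e^{\varepsilon x}\le1+\varepsilon(1+2\varepsilon)x$. So the exponential of the partial sums of $\varepsilon Y_t-\varepsilon(1+2\varepsilon)F_t(\lambda_t)/N$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_tY_t\le\frac{1+2\varepsilon}N\sum_tF_t(\lambda_t)+J.$$
For $\varepsilon\le1/20$ we have $(1+2\varepsilon)(1+\varepsilon)/\kappa\le1+27\varepsilon$ and $(1+2\varepsilon)(1-7\varepsilon)\le1-4\varepsilon$. Inserting (17) for the $N/2$ steps gives
$$\sum_tY_t\le\tfrac12(1+27\varepsilon)B^*+(1-4\varepsilon)\Lambda+4J.$$
Subtracting (16) cancels $\Lambda$ and leaves $\sum_tR_t\le K/2$, with probability at least $1-2\delta$. A union bound over the two halves finishes the proof. ∎

### A.4 A hard cap without bias: Theorem 1(3)

Set
$$\ell=M\log(eb/M),\qquad\varepsilon=\tfrac1{20}\sqrt{\ell/b},\qquad\delta=\varepsilon/(4b^2).$$
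Then $M\le\ell\le b$, so $\varepsilon\le1/20$. Also $M\log(1/\varepsilon)\le3\ell$ and $\log b\le\ell$, whence $\log(1/\delta)\le7\ell$. It follows that $J\le200\sqrt{b\ell}$ and $K+2\le B^*+C\sqrt{b\ell}$ for an absolute constant $C$.

Let $\mathbf 1$ be the all-ones vector, and call item $i$ *heavy* if $\rho_i(\mathbf 1)\ge1$. Since $\lambda_t\ge\mathbf 1$, the uncapped audit queries every heavy item. Moreover,
$$\sum_i\min\{1,\rho_i(\mathbf 1)\}\le F(\mathbf 1)\le B^*+M=b\le K. \tag{18}$$

The capped audit first buys all heavy labels, of which there are at most $K$. It then runs the uncapped audit, reusing those labels. If the number of distinct labels bought exceeds $K$, it completes the current step and abandons the run. It then estimates the unvisited items as follows.

Heavy items and constant items contribute their known values. Let $U$ be the set of other unvisited items, and put $\sigma=\sum_{i\in U}\rho_i(\mathbf 1)$. By (18), $\sigma\le b$. If $U$ is nonempty, the audit queries one item $I\in U$, drawn with probability $\rho_I(\mathbf 1)/\sigma$, and adds
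$$\sum_{i\in U}c_i(\mathbf 1)+\frac{\sigma}{\rho_I(\mathbf 1)}\big(D_I(y_I)-c_I(\mathbf 1)\big).$$
This term is conditionally unbiased for the total over $U$. Each coordinate has conditional variance at most $\sigma^2\le b^2$.

The audit never buys more than $K+2$ labels. It abandons only if the uncapped run with the same randomness has $n>K$, which has probability at most $4\delta$. Its error is the martingale of Lemma 1, stopped at a bounded stopping time, plus a conditionally centred final term. It is therefore unbiased, and every coordinate has variance at most
$$(1-\varepsilon)+4\delta b^2=1.\qquad∎$$

### A.5 Proof of Proposition 1

The program in (4) is convex. Its variance constraints hold strictly at $p=\mathbf 1$ and keep each $p_i$ away from zero. So the minimum is attained and strong duality holds. By (2), the dual value is $B^0$.

Let $\bar D_i$ be the vector of coordinatewise midranges of $D_i$. Sample independently with optimal probabilities $p_i$, and output $\sum_i\{\bar D_i+R_i(D_i(y_i)-\bar D_i)/p_i\}$, counting constant items exactly. This audit is unbiased and $1$-accurate, so $L^0_{\rm unb}\le B^0$.

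For the lower bounds, consider the *sign pool* with labels $x_i\in\{\pm1\}$ and contrasts $(x_ir_{ji})_j$. Its radii (1) are $\rho_i^0$, so its value (3) is $B^0$. For each $j$, translate $x_i=+1$ and $x_i=-1$ into labels that maximize and minimize $D_{ji}$.

Given a nonadaptive audit of the original pool, query the same set in the sign pool. For coordinate $j$, apply $T_j$ to the $j$-th translation of the observed signs and subtract $\sum_i\bar D_{ji}$. One queried set serves all $M$ translations because the audit is nonadaptive. The construction preserves cost, accuracy and unbiasedness. Parts 1 and 2 of Theorem 1 now give both lower bounds.

If every item has at most two labels, or if $M=1$, then $\rho_i=\rho_i^0$ by (8). In that case $B^0=B^*\le L_{\rm unb}\le L^0_{\rm unb}=B^0$. ∎

### A.6 General losses: Theorem 2(1)

We always have
$$L^0_{\rm all}/L_{\rm cap}\le L^0_{\rm unb}/L_{\rm unb}\le B^0/B^*.$$
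For each part of Theorem 2, it therefore suffices to bound $B^0/B^*$ and to find replicated pools for which $(A^0/A)^2$ approaches the bound. Write $G=G_M$.

**Evaluating $G_M$.** Let $Z=(M^{-1}\sum_jX_j^{-1})^{1/2}$. Since $\mathbb EX_1^{-1/2}=\sqrt\pi$, the mean $\mathbb EZ$ is finite and $G_1=1$.

For $M=2$, write $(X_1,X_2)=(SV,S(1-V))$, with $S\sim\mathrm{Gamma}(2)$ independent of a uniform variable $V$. Then
$$\mathbb EZ=2^{-1/2}\,\mathbb ES^{-1/2}\,\mathbb E[V(1-V)]^{-1/2}=2^{-1/2}\cdot\frac{\sqrt\pi}2\cdot\pi,$$
so $G_2=\pi^2/8$.

For large $M$, let $\tilde Z^2=M^{-1}\sum_j\min\{X_j^{-1},M\}$. Its mean is $\int_0^M(1-e^{-1/x})\,dx=\log M+O(1)$, and its variance is at most $2$. Jensen's and Chebyshev's inequalities give $\mathbb E\tilde Z\sim\sqrt{\log M}$. Also
$$0\le\mathbb E(Z-\tilde Z)\le\sqrt M\,\mathbb E\big[X_1^{-1/2};\,X_1<1/M\big]\le2.$$
Hence $G_M\sim(\log M)/\pi$.

**Lemma 2.** *There is a random vector $W\in\mathbb R_+^M$ with $\|W\|^2=M$ and $\mathbb EW_j^2=1$ for all $j$, such that*
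$$\mathbb E\max_ja_jW_j=\|a\|/\sqrt G\qquad\text{for all }a\in\mathbb R_+^M.$$

*Proof.* Let $W$ have the law of $(X_j^{-1/2}/Z)_j$ under the probability measure with density $Z/\mathbb EZ$. Then $\|W\|^2=M$, and exchangeability gives $\mathbb EW_j^2=1$. For $a\ne0$, the variable $\min_jX_j/a_j^2$ is exponential with rate $\|a\|^2$ under the original measure. Therefore
$$\mathbb E\max_ja_jW_j=\frac{\mathbb E\max_ja_jX_j^{-1/2}}{\mathbb EZ}=\frac{\sqrt\pi\,\|a\|}{\sqrt{\pi G}}.\qquad∎$$

**Upper bound.** For $a\in\mathbb R_+^M$, put $V_a=\max_ja_jW_j/\sqrt G$. Lemma 2 gives $\mathbb EV_a=\|a\|/G$ and $\mathbb EV_a^2\le\|a\|^2/G$. Since $\varphi(x)\ge2x-x^2$ for all $x\ge0$,
$$G\,\mathbb E\varphi(V_a)\ge2\|a\|-\|a\|^2.$$
If $\|a\|\le1$, the right side is $\varphi(\|a\|)$. If $\|a\|>1$, apply the inequality to $a/\|a\|$ and use monotonicity. In both cases $G\,\mathbb E\varphi(V_a)\ge\varphi(\|a\|)$.

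Take $a_j=\sqrt{\lambda_j}\,r_{ji}$. Then $\|a\|=\rho_i^0(\lambda)$, and $V_a\le\rho_i(\lambda W^2/G)$ by (9). Summing over items,
$$F^0(\lambda)\le G\,\mathbb EF(\lambda W^2/G)\le GB^*+\sum_j\lambda_j\mathbb EW_j^2=GB^*+|\lambda|.$$
Hence $B^0\le GB^*$.

**Sharpness.** To a vector $w\in\mathbb R_+^M$ associate the item type with contrast set $\{\pm w_je_j:j\le M\}$. The centre $0$ and (9) show that its radius is $\max_j\sqrt{\lambda_j}\,w_j$.

Draw $w$ from the law of $W$. By Lemma 2, the mean radius is $G^{-1/2}$ for every $\lambda$ with $|\lambda|=1$, while $\rho^0(\mathbf 1/M)=1$. Both radii are $1$-Lipschitz in $w$, uniformly over $|\lambda|=1$. Since $W$ is bounded, we can approximate its law in Wasserstein distance by finitely supported laws with rational probabilities. Along such a sequence $A\to G^{-1/2}$ and $\liminf A^0\ge1$. Section 4 now shows that both ratios approach $G$. ∎

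### A.7 Multiclass zero–one loss: Theorem 2(2)

Put $\gamma=(q+2)/(2q)$ and $d=1-\gamma$. The claimed constant is $\gamma^{-2}$. Direct calculation gives
$$d+2/q=\gamma,\qquad d^2+2/q=\gamma^2,\qquad1+2d=2(q-1)/q. \tag{19}$$
Consider one item and omit the factor $1/N$. A candidate that agrees with the reference has contrast zero. A disagreeing candidate has contrast $+1$ at the reference's class, $-1$ at its own class, and $0$ elsewhere. Its half-range is $1$.

**Upper bound.** Give mass $\gamma/q$ to each non-reference class and mass $d+\gamma/q$ to the reference's class. Every disagreeing candidate then has contrast variance
$$d+2\gamma/q-d^2=\gamma(d+2/q)=\gamma^2.$$
By (8), $\rho_i\ge\gamma\rho_i^0$. Concavity and monotonicity of $\varphi$ give
$$\varphi(\rho_i^0(\lambda))\le\gamma^{-2}\varphi(\gamma^2\rho_i^0(\lambda))\le\gamma^{-2}\varphi(\rho_i(\gamma^2\lambda)).$$
So $F^0(\lambda)\le\gamma^{-2}B^*+|\lambda|$, and $B^0\le\gamma^{-2}B^*$.

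**A bound on the radius.** For each non-reference class $l$, let $a_l$ be the total $\lambda$-weight of the candidates predicting $l$. Use the centre that equals $d$ on disagreeing coordinates and $0$ elsewhere. The weighted squared distance to it is $\gamma^2\sum_la_l$ at the reference's class. At class $l$ it is $(1+2d)a_l+d^2\sum_{l'}a_{l'}$. By (19),
$$\rho(\lambda)^2\le(q-1)\gamma^2\max_la_l. \tag{20}$$

**Sharpness.** Fix an integer $H\ge2$ and scales $t_h=H^{-4h}$ for $h=1,\dots,H$. Generate an item type as follows. Choose $h$ with probability proportional to $t_h^{-1/2}$. Each candidate then independently disagrees with the reference with probability $t_h$, and if it does, it predicts a uniform non-reference class. All these probabilities are rational.

Write $\mathbb E_h$ for expectation given $h$. Up to one common normalizing factor, $A$ and $A^0$ are the maxima over $|\lambda|=1$ of
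$$\frac1H\sum_h\frac{\mathbb E_h\rho(\lambda)}{\sqrt{t_h}}\qquad\text{and}\qquad\frac1H\sum_h\frac{\mathbb E_h\rho^0(\lambda)}{\sqrt{t_h}}. \tag{21}$$
At $\lambda=\mathbf 1/M$, the second expression tends to $1$ as $M\to\infty$, by the law of large numbers.

To bound the first, fix $\lambda$ with $|\lambda|=1$ and a scale $t=t_h$. Split $\lambda=\lambda^{\rm s}+\lambda^{\rm m}+\lambda^{\rm l}$, according to whether a coordinate lies in $[0,t/H^2]$, in $(t/H^2,tH^2]$, or above $tH^2$.

- For the small part, each $a_l$ has mean at most $t/(q-1)$, and $\sum_l\operatorname{Var}a_l\le t\sum_j(\lambda^{\rm s}_j)^2\le t^2/H^2$. So $\mathbb E_h\max_la_l\le t/(q-1)+t/H$. By (20), $\mathbb E_h\rho(\lambda^{\rm s})\le\gamma\sqrt{t(1+q/H)}$.
- For the middle part, (9) and Jensen's inequality give $\mathbb E_h\rho(\lambda^{\rm m})\le\sqrt{t\,\nu_h}$, where $\nu_h=|\lambda^{\rm m}|$. The middle intervals of different scales are disjoint, so $\sum_h\nu_h\le1$ and $H^{-1}\sum_h\sqrt{\nu_h}\le H^{-1/2}$.
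- For the large part, subadditivity gives $\mathbb E_h\rho(\lambda^{\rm l})\le t\sum_j\sqrt{\lambda^{\rm l}_j}\le\sqrt t/H$.

Adding the three parts by subadditivity, the first expression in (21) is at most
$$\gamma\sqrt{1+q/H}+H^{-1/2}+H^{-1}$$
for every $\lambda$ and every $M$. Letting $M\to\infty$ and then $H\to\infty$ gives $\liminf A^0/A\ge1/\gamma$. By Section 4, both ratios approach $\gamma^{-2}=4q^2/(q+2)^2$. ∎
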